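# Sharp sample complexity of nonconvex zeroth-order optimization with decision-dependent distributions in intermediate dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many noisy function values are needed to find an $\epsilon$-stationary point when the sampling distribution depends on the decision and the dimension $d$ is fixed. The known bounds are $\mathcal O(d^2\epsilon^{-6})$ under first-order smoothness and $\mathcal O(d^2\epsilon^{-4.5})$ under second-order smoothness. Under the same assumptions, we give a multi-resolution method that lowers the first exponent for $9\le d\le14$ and the second for $7\le d\le10$. We then prove a lower bound that matches the method, up to $\epsilon^{-o(1)}$, for $d=9,10,11$ in the first case and $d=7,8$ in the second. For example, the optimal exponent in dimension ten under first-order smoothness is $(7+3\sqrt{161})/10\approx4.507$. The lower bound also shows that the exponents $6$ and $4.5$ are optimal from dimensions $20$ and $15$ on.

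**Keywords** Decision-dependent distributions, zeroth-order optimization, stationary points, fixed dimension, minimax complexity

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d}\ F(x):=\mathbb E_{\xi\sim\mathcal D(x)}[f(x,\xi)],\tag{1.1}$$

where $F$ is smooth and nonconvex. A query at $x$ returns $f(x,\xi)$ for a fresh sample $\xi\sim\mathcal D(x)$, so different queries share no randomness.

Hikima and Takeda [6] obtained the sample complexities $\mathcal O(d^2\epsilon^{-6})$ and $\mathcal O(d^2\epsilon^{-5})$ under first- and second-order smoothness. Liu et al. [9] improved the latter to $\mathcal O(d^2\epsilon^{-4.5})$ and asked whether these rates are optimal. Lian, Shi and Wang [8] reached $\mathcal O(d^2\epsilon^{-6})$ and $\mathcal O(d^2\epsilon^{-4.5})$ with momentum and implicit gradient transport. Given a simulator that couples two queries, they lowered the exponents to $4$ and $3.5$. None of these exponents depends on $d$, although the applications in [8] have only ten or twelve variables.

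For exact oracles, low dimension is known to help. Trapping methods beat gradient descent in the plane [4, 7], and they extend to higher-order smoothness [12]. Gradient descent is optimal for $d\ge7$ [10, 11], and up to logarithms for $d=6$ [10]. The closest work to ours is that of Ou, Paudice and Wang [10], who also found the exact randomized exponent for $d=3$. Simulating their oracle by averaging costs $\epsilon^{-4}$ samples per query, which gives nothing better than $\epsilon^{-6}$ once $d\ge6$.

Noise changes the problem because a value with error $\delta$ costs only about $\delta^{-2}$ samples. The first difficulty is to use cheap, coarse values while searching for a small decrease. We do so through a duality: if a sublevel set is hard to hit by a random walk on a coarse superset, then it can be enclosed with few accurate values. The second difficulty is to show that coarse values cannot help more. This requires an objective whose features are hidden in proportion to their depth.

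| First-order smoothness, $d=$ | 9 | 10 | 11 | 12 | 13 | 14 | 15–19 | $\ge20$ |
|---|---|---|---|---|---|---|---|---|
| Upper bound [8, 9] | 6 | 6 | 6 | 6 | 6 | 6 | 6 | 6 |
| Upper bound, Corollary 3.2 | **4.268** | **4.507** | **4.722** | 5.091 | 5.493 | 5.895 | – | – |
| Lower bound, Theorem 4.1 | **4.268** | **4.507** | **4.722** | 4.919 | 5.102 | 5.272 | 5.431–5.995 | 6 |

| Second-order smoothness, $d=$ | 7 | 8 | 9 | 10 | 11–14 | $\ge15$ |
|---|---|---|---|---|---|---|
| Upper bound [8, 9] | 4.5 | 4.5 | 4.5 | 4.5 | 4.5 | 4.5 |
| Upper bound, Corollary 3.2 | **3.272** | **3.5** | 3.8 | 4.189 | – | – |
| Lower bound, Theorem 4.1 | **3.272** | **3.5** | 3.696 | 3.868 | 4.022–4.410 | 4.5 |

Table 1: Rounded exponents of $1/\epsilon$ for problem (1.1) with independent sampling. Our bounds hold up to $\epsilon^{\pm o(1)}$, with constants that depend on $d$.

### 1.1 Contributions

- *Faster rates under the same assumptions.* Corollary 3.2 improves both independent-sampling bounds of [8] by a power of $\epsilon$. Under second-order smoothness with $d=7$, it also beats the rate that [8] obtains with a simulator.
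- *Lower bounds.* Theorem 4.1 gives an explicit exponent for every $d\ge9$ under first-order smoothness and every $d\ge7$ under second-order smoothness.
- *Exact exponents.* The two bounds agree in the five bold columns of Table 1 (Corollary 4.2).

## 2 Preliminaries

As in [8], $F$ is $G$-Lipschitz and bounded below. We are given $x_1$ with $F(x_1)-\inf F\le\Delta$. The parameter $s\in\{2,3\}$ records the smoothness.

**Assumption 2.1** (Bounded variance). *For all $x$, $\mathbb E_{\xi\sim\mathcal D(x)}[(f(x,\xi)-F(x))^2]\le\sigma^2$.*

**Assumption 2.2** (Smoothness). *The gradient of $F$ is $L$-Lipschitz. If $s=3$, the Hessian is also $H$-Lipschitz.*

The numbers $d,\Delta,G,L,H,\sigma$ are positive, fixed and known. Let $\mathcal N_{s,d}(\epsilon)$ be the least query budget with which a randomized algorithm guarantees $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ on every such problem. Only queries are counted.

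### 2.1 The exponents

Put $m=2+d/s$. We assume $d>m+2$, which means $d\ge9$ for $s=2$ and $d\ge7$ for $s=3$. Define

$$n_1(\gamma)=\frac{\gamma(\gamma+2)}{m+\gamma+2},\qquad n_2(\gamma)=\frac{\gamma+2}{d+2m},\qquad e(\gamma)=\frac{s(2+\gamma)}{s-1}.$$

Let $\underline\gamma$ and $\overline\gamma$ be the unique positive solutions of

$$2\gamma+(d-2)n=d-m-2\tag{2.1}$$

with $n=n_1(\gamma)$ and $n=\min\{n_1(\gamma),n_2(\gamma)\}$, respectively. The bounds of [8, 9] have exponent $e(1)$. We call the following ten pairs $(s,d)$ *admissible*.

| $s$ | $d$ with $\overline\gamma=\underline\gamma$ | $\overline\gamma$ | other $d$ | $\overline\gamma$ |
|---|---|---|---|---|
| 2 | $9,\ 10,\ 11$ | $0.1340\ldots,\ 0.2532\ldots,\ 0.3610\ldots$ | $12,\ 13,\ 14$ | $6/11,\ 53/71,\ 18/19$ |
| 3 | $7,\ 8$ | $0.1814\ldots,\ 1/3$ | $9,\ 10$ | $8/15,\ 88/111$ |

### 2.2 Multi-resolution local search

Let $k\ge2$ be an integer and $K=k^s$. A *level-$j$ cell* is a set $k^jq+\{0,\dots,k^j-1\}^d$ with $q\in\mathbb Z^d$. Its volume is $K^{dj/s}$. Two points, or two cells of one level, are *adjacent* if their indices have $\ell_\infty$-distance one.

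An *instance* consists of a known finite set $\Omega\subset\mathbb Z^d$, an unknown function $g:\Omega\to\mathbb Z$, and a current point $x\in\Omega$. A *probe* of a level-$j$ cell costs $K^{-2j}$. It reports $g$ at all points of $\Omega$ in the cell, with error at most $C_gK^j$. Level-0 probes are exact, and repeating a probe gives the same report.

**Task $\mathsf D_a$.** Find $y\in\Omega$ with $g(y)\le g(x)$ such that either $g(y)\le g(x)-K^a$, or $y$ is a local minimizer of $g$ on $\Omega$.

The current value never increases, and a procedure returns once it finds a local minimizer of its instance. In this model, $\mathcal O$ hides constants depending on $d$, $C_g$ and the number of levels, and $\widetilde{\mathcal O}$ also hides powers of $\log K$. "With high probability" means with failure probability below any prescribed power of $1/K$.

To *localize at scale $a$* is to pass to the instance

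$$g'=2g+\|\cdot-x\|_\infty,\qquad \Omega'=\Omega\cap\{y:\|y-x\|_\infty\le2K^a\}.$$

We call the last cube *the box*.

**Lemma 2.1.** *Let $y\in\Omega'$ and $g'(y)\le g'(x)$. Then $g(y)\le g(x)$. If moreover $g'(y)\le g'(x)-2K^a$, or $y$ is a local minimizer of $g'$ on $\Omega'$, then $y$ solves $\mathsf D_a$.*

*Proof.* The first claim is immediate. If $g'(y)\le g'(x)-2K^a$ or $\|y-x\|_\infty=2K^a$, then $g(y)\le g(x)-K^a$. Otherwise every neighbor $y'\in\Omega$ of $y$ lies in $\Omega'$, and $2g(y')\ge2g(y)-1$. Integrality gives $g(y')\ge g(y)$. □

**Lemma 2.2.** *Suppose that, for every fixed $J$, task $\mathsf D_J$ can be solved with high probability by probes of level at most $J$ at cost $\widetilde{\mathcal O}(K^{\gamma J+C_1})$, where $C_1$ does not depend on $J$. Then $\mathcal N_{s,d}(\epsilon)\le\epsilon^{-e(\gamma)-o(1)}$.*

*Proof.* Let $T$ be a large constant multiple of $\epsilon^{-s/(s-1)}$ and put $\Phi(v)=TF(x_1+T^{-1/s}v)$. The derivative of order $s-1$ of $\Phi$ is $\mathcal O(1)$-Lipschitz, its gap is at most $\Delta T$, and its noise level is $\sigma T$.

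On a real cube of side $k^j$, interpolate $\Phi$ on a regular tensor grid of $s^d$ nodes, using values with error at most $K^j$. Interpolation reproduces the Taylor polynomial of degree $s-1$, so the uniform error is at most $C_0K^j$. When $K^j=\mathcal O(T)$, median-of-means supplies these values from $\mathcal O(T^2K^{-2j}\log T)$ samples, with failure probability any prescribed power of $1/T$. We keep one interpolant per cube.

Let $g(q)$ be the integer part of the minimum of the interpolant on $q+[0,1]^d$. Minimizing a larger cube's interpolant over its unit subcubes implements a probe. Choose the least $k$ with $K^J>\Delta T+2C_0+2$, and let $\Omega=\{\|q\|_\infty\le2K^J+1\}$. There are $T^{\mathcal O(1)}$ cubes, so with high probability all interpolants are accurate.

Localize at $0$ at scale $J$ and solve $\mathsf D_J$ twice. Since $g$ cannot decrease by $K^J$, Lemma 2.1 yields a local minimizer $q$, all of whose neighbors lie in $\Omega$. Hence the minima of $\Phi$ on $Q=q+[0,1]^d$ and $Q^+=q+[-1,2]^d$ differ by $\mathcal O(1)$.

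An interpolant $P$ on $Q^+$ approximates both $\Phi$ and $\nabla\Phi$ within $\mathcal O(1)$. For a large constant $M$, a minimizer $v$ of $P+M\operatorname{dist}(\cdot,Q)^2$ over $Q^+$ is interior. Thus $\|\nabla\Phi(v)\|=\mathcal O(1)$, and the corresponding gradient of $F$ has norm $\mathcal O(T^{1/s-1})\le\epsilon/2$.

We stop if the budget is exceeded. Failures add at most $\epsilon/2$ to the expected norm, because $\|\nabla F\|\le G$. The budget is $\widetilde{\mathcal O}(T^{2+\gamma+C_1/J})$, and $J$ is arbitrary. □

## 3 A multi-resolution method with independent sampling

In this section $(s,d)$ is admissible, $\gamma=\overline\gamma<1$, and $n=\min\{n_1(\gamma),n_2(\gamma)\}$.

### 3.1 Sampling and sweeping

A level-$j$ cell is *low* if its probe reports a value at most $g(x)+C_gK^j$. The low cells cover $\{g\le g(x)\}$. A *trial* is a fixed randomized procedure that probes some level-$j$ cells. The first lemma is a form of Aldous's sampling argument [1].

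**Lemma 3.1** (Sampling). *Let $N\ge1$, and let a trial have expected cost at most $w$. At cost $\widetilde{\mathcal O}(Nw+1)$, plus $\mathcal O(1)$ tasks $\mathsf D_j$, one can with high probability either find a local minimizer or reach a current point for which a trial probes a low level-$j$ cell with probability less than $1/N$.*

*Proof.* Let $h$ be the least number such that a trial sees a level-$j$ report at most $h$ with probability at least $1/N$. If there is no such number, the conclusion always holds.

Run $\lceil N\rceil$ trials, aborting if their cost would exceed $4\lceil N\rceil w$. They see a report at most $h$ with probability at least $1-1/e-1/4$. Repeat this $\mathcal O(\log K)$ times, and move to the point with the lowest report if it improves $g$. With high probability, now $g(x)\le h+C_gK^j$. A constant number of tasks $\mathsf D_j$ either finds a local minimizer or makes $g(x)+C_gK^j<h$. □

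The next lemma iterates the sample, descend and explore scheme of [10] over resolutions.

**Lemma 3.2** (Sweeping). *Suppose that $\Omega$ is covered by at most $EK^{(2\gamma+4)j}$ known level-$j$ cells, where $E\ge K^{d+6}$. With high probability, a local minimizer of value at most $g(x)$ can be found at cost $\widetilde{\mathcal O}(EK^{\gamma j})$, plus $\mathcal O(1)$ tasks $\mathsf D_i$ with $i\le j$.*

*Proof.* If $j=0$, probe every point. Otherwise apply Lemma 3.1 with $N=EK^{(\gamma+2)j}$, where a trial probes a uniformly random cell of the cover. Afterwards fewer than $K^{(\gamma+2)j}$ cells are low.

Breadth-first search finds the component of low cells containing $x$ at cost $\mathcal O(K^{\gamma j})$. Restrict $\Omega$ to this component. This creates no new local minimizer of value at most $g(x)$. The new domain is covered by $K^{(\gamma+2)j+d/s}\le EK^{(2\gamma+4)(j-1)}$ cells of level $j-1$, so induction applies. □

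### 3.2 Random walks and enclosures

Let $\Gamma$ be the adjacency graph on a finite set of cells of one level. Write $\partial Y$ for the set of edges leaving a vertex set $Y$. For $R\ge1$, each step of an *$R$-walk* does one of the following:

- with probability $p=1/(3R^2)$, it stops;
- with probability $q=1/(3R)$, it probes its current vertex;
- otherwise, it picks one of the $3^d-1$ adjacent cells uniformly and moves there if that cell belongs to $\Gamma$.

The walk takes $3R^2$ steps and makes $R$ probes in expectation. The following is a Cheeger-type argument, as in local graph partitioning [3].

**Lemma 3.3** (Small cuts). *Let $X$ be a vertex set, let $\pi(v)$ be the probability that an $R$-walk from $v$ probes a vertex of $X$, and let $\Psi=\sum_v\pi(v)$. Some $Y^*\supseteq X$ satisfies $|Y^*|=\mathcal O(\Psi)$ and $|\partial Y^*|=\mathcal O(\Psi/R)$.*

*Proof.* Let $P$ be the symmetric transition matrix of a move. Conditioning on the first step gives

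$$p\pi+(1-p-q)(I-P)\pi=q\mathbf 1_X(1-\pi).$$

Summing over vertices gives $\sum_X(1-\pi)=\Psi/R$. Taking the inner product with $\pi$ then gives

$$\sum_{vv'\in E(\Gamma)}(\pi(v)-\pi(v'))^2=\mathcal O(\Psi/R^2).$$

For $\tau\in[1/4,1/2]$, put $Y_\tau=\{\pi>\tau\}$. Then $|Y_\tau|\le4\Psi$ and $|X\setminus Y_\tau|\le2\Psi/R$. Only $\mathcal O(\Psi)$ edges meet $Y_{1/4}$, so Cauchy–Schwarz yields

$$\int_{1/4}^{1/2}|\partial Y_\tau|\,d\tau\le\sum_{vv'\text{ meeting }Y_{1/4}}|\pi(v)-\pi(v')|=\mathcal O(\Psi/R).$$

Take $Y^*=Y_\tau\cup X$ for a suitable $\tau$. □

We must find a comparable cut without knowing $\Gamma$ or $X$. Suppose that the vertices are partitioned into *blocks*. *Opening* a block reveals all edges incident to it, and *testing* a vertex reveals whether it lies in $X$. We combine multiplicative updates for online cuts [2] with region growing [5].

**Lemma 3.4** (Enclosure). *Let $n_0\ge2$ bound the numbers of vertices and edges, and let $D\ge1$ and $v_0\in X$ be given. Suppose that some unknown $Y^*\supseteq X$ meets $M_1$ blocks. Put $M=M_1+D|\partial Y^*|\log_2(2n_0)$. With at most $M$ openings and $\mathcal O((1+M/D)\log n_0)$ tests, one can find a set $Y\ni v_0$, contained in opened blocks, that is adjacent to no vertex of $X\setminus Y$.*

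*Proof.* Give each edge length $1/n_0$, and set $Y=\emptyset$. While some $v\notin Y$ is known to lie in $X$, do the following.

1. While a simple path of length less than $1$ leads from $v$ through opened blocks to a vertex of an unopened block, open that block. Multiply the lengths on the path by $1+1/D$.
2. Now all vertices at distance less than $1$ from $v$ lie in opened blocks. In $\Gamma-Y$, choose a ball $U$ about $v$ of radius less than $1$ with
$$|\partial U|\le\ln(4n_0^2)\big(1/n_0+\text{total length of the edges meeting }U\big),$$
where all edges are counted in $\Gamma-Y$. Test the outer endpoints of $\partial U$ and add $U$ to $Y$.

Lengths never exceed $2$. To see that the ball exists, let $B(r)$ be $1/n_0$ plus the length of the portions of edges within distance $r$ of $v$. Almost everywhere, $B'(r)$ is at least the size of the boundary of the ball of radius $r$. If no radius worked, then $B(1)\ge4n_0$, whereas $B(1)\le2n_0+1$.

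At most $M_1$ paths in step 1 end in $Y^*$. Every other path uses an edge of $\partial Y^*$, and an edge is updated at most $D\log_2(2n_0)$ times. So there are at most $M$ openings.

Each opening adds at most $1/D$ to the total length, which therefore stays below $1+M/D$. Different executions of step 2 charge disjoint sets of edges, and there are at most $n_0$ executions. This bounds the tests. At termination every outer neighbor of $Y$ has tested negative. □

### 3.3 The algorithm and its complexity

A *filter of level $b$* is a set $Z_b$ of level-$b$ cells that covers $\{g\le g(x)\}$ and whose membership can be decided at cost $\mathcal O(K^{-2b})$. It remains a filter after descent and after localization.

Algorithm 3.1 solves $\mathsf D_{J+1}$. Its subroutine Search$(a,S)$ solves $\mathsf D_a$ using filters $Z_b$, $b\in S$. Put $\ell=J-\lfloor nJ\rfloor$. Tasks not assigned to Search are solved by Algorithm 3.1 recursively.

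**Algorithm 3.1** Zeroth-Order Multi-Resolution Search (ZO-MRS)

1. Localize at scale $J+1$. Apply Lemma 3.1 with $N=K^{(\gamma+2)J}$, where a trial probes a uniformly random level-$J$ cell meeting the box. Let $Z_J$ be the set of low cells.
2. Call Search$(J,\{J\})$ $2K$ times.

**Search$(a,S)$**, with $c=\gamma J-|S|$:

3. If $\gamma a\le c$, solve $\mathsf D_a$ recursively and return.
4. Localize at scale $a$ and put $j=a-1$. In steps 5 and 6, solve the tasks $\mathsf D_j$ of Lemma 3.1 by Search$(j,S)$.
5. If $a>\ell$, apply Lemma 3.1 with $N=K^{(\gamma+1)J+j}$. A trial draws a uniformly random level-$j$ cell meeting the box, and probes it if it lies in a cell of $Z_J$. Let $Z_j$ be the set of low cells that lie in cells of $Z_J$. Call Search$(j,S\cup\{j\})$ $2K$ times and return.
6. If $a\le\ell$, let $b$ be the least element of $S$ with $b\ge\max\{\ell,a+J-\ell\}$. Let $\mathcal A$ consist of all level-$j$ subcells of the level-$b$ cells meeting the box. Let $\Gamma$ be the graph on those members of $\mathcal A$ that lie in cells of $Z_b$. Put
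$$\nu=\min\{c+2b,\ (d-m)a-c\},\qquad\rho=(d-m)a-c-\nu.$$
Apply Lemma 3.1 with $N=K^\nu$. A trial draws a uniform member of $\mathcal A$ and, if it is in $\Gamma$, runs a $K^\rho$-walk from it.
7. Apply Lemma 3.4 from the cell of $x$. Here $X$ is the set of low vertices of $\Gamma$, the blocks are the level-$b$ cells, and $D=K^{2(b-j)}$. Restrict $\Omega$ to the cells of $Y$, and apply Lemma 3.2 at level $\lfloor c/\gamma\rfloor$.

The following inequalities control steps 6 and 7. In their application, $\phi$ measures the levels that have no filter.

**Lemma 3.5.** *Let $z,\phi\ge0$ and $0\le\alpha\le z$ satisfy $\gamma z+\phi\le(1-\gamma)n$ and $\alpha+\phi\ge\min\{z,n\}$. Put*

$$a=1-n-z,\quad b=1-\alpha,\quad c=\gamma-n+\phi,\quad u=(d-1)b-\gamma-1.$$

*Then*

$$\begin{aligned}&\text{(a) } u\le(2m-d)a+4b+4c, &&\text{(b) } u\le(m+2)a+2c,\\ &\text{(c) } da\le(m+2)b+2c, &&\text{(d) } c+mb\le(2\gamma+m+2)c/\gamma.\end{aligned}$$

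*Proof.* Equation (2.1) reads $d(1-n)=2(\gamma-n)+m+2$. With $\alpha\le z$ and $m+2<d$, this gives (c). Claim (d) follows from $b\le1$ and $c\ge\gamma-n_1=\gamma m/(m+\gamma+2)$.

Now measure $z,\phi,\alpha$ in units of $n$, and put

$$\mu=2m-d,\qquad\tau=\frac{\gamma+2}{n}=\max\Big\{d+2m,\ 1+\frac{m+2}\gamma\Big\}.$$

By (2.1), claims (a) and (b) are equivalent to

$$\begin{aligned}P_1&:=d+2m+\mu z-(d-5)\alpha-4\phi\le\tau,\\P_2&:=d+m+2+(m+2)z-(d-1)\alpha-2\phi\le\tau.\end{aligned}$$

Every admissible pair has $m\ge4$ and $0\le\mu\le\min\{4,d-5\}$.

Suppose that $z\le1$. Then $\alpha+\phi\ge z$, so $P_1\le d+2m$. With $\phi_0=\min\{\phi,z\}$,

$$P_2\le d+m+2+(m+3-d)z+(d-3)\phi_0.$$

If $\gamma<1/3$, then $d\le m+5$, so $P_2\le d+2m+2\le3m+7\le\tau$. If $\gamma\ge1/3$, then $d\ge m+3$ and $\phi_0\le(1-\gamma)/(1+\gamma)\le1/2$. Hence $P_2\le d+m+2+m\phi_0\le d+2m$.

Suppose that $z>1$. Then $\gamma<1/2$, which leaves the five pairs with $\overline\gamma=\underline\gamma$. Substituting $\alpha\ge1-\phi$ and $z\le(1-\gamma-\phi)/\gamma$ gives

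$$P_1\le d+5+\frac\mu\gamma+\Big(d-9-\frac\mu\gamma\Big)\phi,\qquad P_2\le1+\frac{m+2}\gamma+\Big(d-3-\frac{m+2}\gamma\Big)\phi.$$

For these five pairs both coefficients of $\phi$ are negative, and $\gamma(d+4)\le d+2-m$. The tightest case is $d=11$, where $15\gamma<5.42<5.5$. Thus $P_1,P_2\le1+(m+2)/\gamma$. □

**Theorem 3.1.** *For each admissible pair there is a constant $C_1$ such that, for every fixed $J$, task $\mathsf D_J$ can be solved with high probability by probes of level at most $J$ at cost $\widetilde{\mathcal O}(K^{\gamma J+C_1})$.*

*Proof.* Up to a threshold $J_0(d)$, use greedy descent at cost $\mathcal O(K^{J_0})$. For larger indices, we analyze Algorithm 3.1 by induction. Always $S\subseteq\{\ell,\dots,J\}$, so $c\ge(\gamma-n)J-1$. Since $1-n/\gamma\ge m/(m+3)>1/2$, a large $J_0$ ensures $c/\gamma\ge J/2$.

Correctness follows from Lemma 2.1 once we check the restriction in step 7. A lower neighbor of a point of value at most $g(x)$ lies in a cell of $X$. By Lemma 3.4, that cell belongs to $Y$ whenever the point's cell does. So the restriction creates no new local minimizer of value at most $g(x)$.

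By Lemma 3.1, every filter $Z_b$ built in step 1 or 5 has volume

$$\mathcal O(K^{u(b)+d}),\qquad u(b)=(d-1)b-(\gamma+1)J.\tag{3.1}$$

Write $\lesssim$ for an inequality up to a factor $\widetilde{\mathcal O}(K^C)$, where $C$ depends only on $d$. We claim that a call of Search costs $\lesssim K^c$, apart from its subtasks.

*Step 5.* The filter checks cost $\lesssim NK^{-2J}=K^{\gamma J-(J-j)}\le K^c$, because $|S|\le J-j$. By (3.1), a trial passes the filter with probability $\lesssim K^{u(J)-dj}$. The level-$j$ probes therefore cost

$$\lesssim K^{c+(d+2)(J-j)-(\gamma+2)J}\le K^c,$$

since $J-j\le nJ$ and $n\le n_2$.

*Step 6.* Put $z=\ell-a$, $\alpha=J-b$ and $\phi=J-\ell+1-|S|$. The choice of $b$ gives $\alpha\le z$ and $\alpha+\phi\ge\min\{z,\lfloor nJ\rfloor\}$. The condition $\gamma a>c$ gives $\gamma z+\phi\le(1-\gamma)nJ+1$. Therefore Lemma 3.5 applies to

$$z'=(z-1/\gamma)_+,\qquad\phi'=(\phi-1)_+,\qquad\alpha'=\min\{\alpha+2,z'\},$$

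after division by $J$. So (a)–(d) hold for the present $a,b,c,u(b)$, up to additive constants depending only on $d$.

Since $b\le J\le2a$, a level-$b$ cell is no wider than the box. Hence $|\mathcal A|\asymp K^{da-dj/s}$, and a trial starts in $\Gamma$ with probability $\lesssim K^{u(b)-da}$. There are three costs.

- The starting checks cost $\lesssim K^{\nu-2b}\le K^c$.
- If $\rho=0$, the same bound covers the moves. Otherwise $\nu=c+2b$, and their cost exponent is $c+u(b)-da+2\rho=c+u(b)-(2m-d)a-4b-4c$. Apply (a).
- The level-$j$ probes have cost exponent $\nu+\rho+u(b)-da-2a=u(b)-(m+2)a-c$. Apply (b).

*Step 7.* Lemma 3.1 gives $\Psi<|\mathcal A|K^{-\nu}$. Let $Y^*$ be the set from Lemma 3.3. A block meeting $Y^*$ either lies in $Y^*$ or contains an edge of $\partial Y^*$. Hence $M_1\le|Y^*|K^{-d(b-j)/s}+|\partial Y^*|$, and

$$MK^{-2b}\lesssim K^{da-\nu-mb}+K^{(d-m)a-\nu-\rho}.$$

The second term equals $K^c$. The first is $\lesssim K^c$, by (c) if $\nu=c+2b$ and by $a\le b$ otherwise. An opening costs $\mathcal O(K^{-2b})$ and a test costs $DK^{-2b}$, so the enclosure costs $\lesssim K^c$.

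The opened blocks have total volume $\lesssim K^{c+mb}$. By (d), Lemma 3.2 applies at level $\lfloor c/\gamma\rfloor\le b$ with $E\lesssim1$. This proves the claim.

There are $\mathcal O(K^r)$ calls of Search with $|S|=r$, and $r\le J$. Their own costs thus sum to $\widetilde{\mathcal O}(K^{\gamma J+C})$. Each call makes $\mathcal O(1)$ recursive calls to tasks $\mathsf D_i$ with $i\le J$ and $\gamma i\le c$. By induction these cost $\widetilde{\mathcal O}(K^{\gamma J+C_1})$ in total, and so does step 1. Take $C_1=\max\{C,J_0\}$. A union bound over the polynomially many uses of Lemma 3.1 completes the proof. □

**Corollary 3.2.** *Under Assumptions 2.1 and 2.2, every admissible pair satisfies $\mathcal N_{s,d}(\epsilon)\le\epsilon^{-e(\overline\gamma)-o(1)}$.*

*Proof.* Combine Theorem 3.1 with Lemma 2.2. □

## 4 Lower bounds with independent sampling

We adopt three ideas from the exact-oracle lower bounds of [10]: nested rooms along a hidden path, exits spread over a wall, and resampling after a random breakpoint. The scales and the testing argument below account for noise. No result of [10] is used.

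### 4.1 The hard objectives

Fix $\gamma\in(0,1)$ with $\gamma\le\underline\gamma$. In this section, put

$$\theta=\frac m{m+\gamma+2},\quad n=\gamma(1-\theta)=n_1(\gamma),\quad\lambda=\frac{m+1+\gamma+\gamma\theta}{d-1},\quad\rho=\frac{m+\gamma\theta-1/s}{d-1}.$$

**Lemma 4.1.** *We have $1/s<\theta\lambda<\rho<\lambda\le1-n$ and $\theta<1-n$. Moreover,*

$$(m-1/s)\max\{\theta,\rho\}+\gamma\theta\le1/s+(d-2)\theta\lambda.\tag{4.1}$$

*Proof.* The inequality $\lambda\le1-n$ is equivalent to $2\gamma+(d-2)n\le d-m-2$, which holds because $\gamma\le\underline\gamma$. The other comparisons follow from the definitions and the identity $(d-1)\theta\lambda=m-\theta+\gamma\theta^2$.

Let $M=\max\{\theta,\rho\}$. The right side of (4.1) minus the left side equals

$$(m-1/s)(1-M)+2/s-\theta(1+n+\lambda)\ \ge\ (m-1/s)(1-M)-4\theta/3.$$

If $M=\theta$, this is nonnegative because $m-1/s\ge2m/3$ and $m(1-\theta)\ge2\theta$. If $M=\rho$, use $(d-1)(1-\rho)\ge4/3+\gamma$ and $(m-1/s)(4/3+\gamma)\ge\frac43(d-1)\rho$. □

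Fix a depth $J$, put $\varrho=100(J+1)$, and let $T\to\infty$. Constants may depend on $d,\gamma,J$. Define $A_i=T^{\theta^i}$ and

$$N_i=\lceil A_{i-1}^n\rceil,\quad S_i=A_{i-1}^{1-n},\quad\ell_i=A_{i-1}^\lambda,\quad r_i=A_{i-1}^\rho,\quad\bar w_i=6A_{i-1}^{1/s}.$$

Write points of $\mathbb R^d$ as $(t,y)\in\mathbb R\times\mathbb R^{d-1}$, and call $t$ time. Fix a smooth step $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\psi'\le2$. A quantity *moves* between two values by interpolation with a rescaled copy of $\psi$.

**The path and the rooms.** We build a path $p(t)\in\mathbb R^{d-1}$ and moving boxes called *rooms*. The *pipe* is the box $p(t)+[-\varrho,\varrho]^{d-1}$. The level-$i$ *body* has half-widths $5\sqrt{N_{i+1}}\,\ell_{i+1}$ in the first two coordinates and $5\ell_{i+1}$ in the others.

A level-$(i-1)$ room centered at $z$ hosts $N_i$ consecutive *level-$i$ slots*, each of duration $13S_i$. The $k$-th slot has target $z_k=z+\ell_i(W_k+U_k)$, where $U_k$ is uniform on $[-1,1]^{d-1}$. The first two coordinates of $W_k$ are independent simple random walks from $0$, reflected in $\{0,\dots,\lceil\sqrt{N_i}\rceil\}$. Its other coordinates vanish. After $q\le N_i$ steps from any position, $W$ has point probabilities $\mathcal O(1/(1+q))$.

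A slot consists of the following phases, with all random choices independent.

1. *Travel.* The path moves to $z_k$ in time $10S_i$. It then waits for a time uniform on $[0,S_i]$.
2. *Opening.* A room centered at $z_k$ is created, equal to the pipe and with intensity $\zeta=1$. It moves to the shape of the body in time $A_i$.
3. *Children.* If $i<J$, the room hosts its $N_{i+1}$ slots.
4. *Neck.* In time $A_i$, the half-widths move to $(4\bar w_i,5\ell_{i+1},\dots,5\ell_{i+1})$. Simultaneously, $p-z_k$ moves to a uniform point of $[-\bar w_i,\bar w_i]\times[-\ell_{i+1},\ell_{i+1}]^{d-2}$.
5. *Fin.* In time $10r_i$, the half-widths move to $(4\bar w_i,5r_i,\dots,5r_i)$. Simultaneously, $p-z_k$ moves to a uniform point of $[-\bar w_i,\bar w_i]\times[-r_i,r_i]^{d-2}$.
6. *Exit.* This phase lasts $4r_i$. After a delay uniform on $[0,r_i]$, the velocity $\dot p_1$ moves from $0$ to $1$ in time $\bar w_i$. During the third quarter of the phase, $\zeta$ moves to $0$, and then the room is removed. During the last quarter, $\dot p_1$ moves back to $0$.

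The path rests for the remainder of the slot. The single level-0 room is centered at $0$ and is created at $t=0$. It goes through phases 2 and 3, which end at a time $t_*\asymp T$. Nothing moves before $0$ or after $t_*$.

By Lemma 4.1, a level-$i$ room with $i\ge1$ lives for time $\mathcal O(\max\{A_i,r_i\})=o(S_i)$. For large $T$, all faces move with speed at most $1$, and each room lies in its parent. A room contains the pipe, except during its own exit.

**Heights.** Let $h$ be smooth with $|h'|\le1$, $h(t)=-t$ for $t\le t_*$, and $h'=1$ for $t\ge t_*+1$. Put $E_{J+1}=0$. Choose smooth heights $E_i(t)\ge A_i$ with $|E_i'|\le2$ as follows.

- $E_0$ is nondecreasing, equals $A_0$ for $t\le-1$, and satisfies $E_0'=1-h'$ for $t\ge0$.
- For $1\le i\le J$, $E_i$ equals $A_i$ outside level-$i$ slots. In a slot, it starts rising one time unit before the room is created, has slope $2$ while the room lives, and stops within one further unit. It returns to $A_i$ during the last $S_i$ units of the slot.

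We take the higher derivatives of $h$ and $E_i$ to be $\mathcal O(1)$. Within a slot, $E_i$ depends only on the waiting time. We have $E_i\le32A_i$ until the end of the neck phase, and $E_i=\mathcal O(\max\{A_i,r_i\})=o(A_{i-1})$ always. Put $w_i(t)=E_{i-1}(t)^{1/s}$. In level-$i$ slots, $\varrho+w_i(t)\le\bar w_i$.

**The function.** Let $\varphi(a)=(1-a_+^s)_+^s$. For a box $B=\prod_j[l_j,u_j]$, put

$$\beta_i[B]=\prod_j\varphi\Big(\frac{y_j-u_j}{w_i}\Big)\varphi\Big(\frac{l_j-y_j}{w_i}\Big).$$

For $1\le i\le J$, let

$$\chi_i=(1-\zeta\beta_i[\text{level-}i\text{ room}])\,(1-\beta_i[\text{pipe}]).$$

The first factor is omitted when no level-$i$ room exists. The second is omitted during phases 2–5 of level-$i$ slots. Put $\chi_{J+1}=1-\beta_{J+1}[\{p(t)\}]$.

Let $V(t,y)$ be the sum, over the faces of the level-0 room, of $\int_{-\infty}^a\psi$, where $a$ is the signed distance of $y$ beyond the face. For $t<0$, use the faces at time $0$. Finally, define

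$$\Phi=h+V+\sum_{i=1}^{J+1}(E_{i-1}-E_i)\chi_i.\tag{4.2}$$

### 4.2 Smoothness and stationary points

**Lemma 4.2.** *We have $\Phi(0)-\inf\Phi=\mathcal O(T)$. For $1\le k\le s$, the derivative of order $k-1$ of $\Phi$ is $\mathcal O(T^{1-k/s})$-Lipschitz. Moreover, $\|\nabla\Phi\|\ge1/(3\sqrt d)$ outside*

$$\operatorname{Sol}(\Phi)=[t_*,t_*+1]\times\big(p(t_*)+[-\varrho,\varrho]^{d-1}\big).$$

*Proof.* The gap bound follows from $\Phi(0)=0$ and $\Phi\ge h$.

The formulas for $\chi_i$ join smoothly. A new room coincides with the pipe, and at the start of an exit the support of the pipe's bump lies inside the room. Any motion entering $\chi_i$ belongs to a slot of some level $i'\le i$ and takes time at least $\bar w_{i'}\ge w_i(t)$. So the $k$-th derivatives of the faces are $\mathcal O(w_i^{1-k})$, and those of $\zeta$ are $\mathcal O(w_i^{-k})$. Also $w_i^{(k)}=\mathcal O(w_i^{1-s})$ for $1\le k\le s$. Since $\varphi\in C^{s-1,1}$, the $k$-th derivatives of the $i$-th summand in (4.2) are $\mathcal O(w_i^{s-k})$ almost everywhere. As $w_i=\mathcal O(T^{1/s})$, the smoothness claim follows.

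Let $\delta=\|y-p(t)\|_\infty$. If $\delta\le\varrho$, then $V$ and $\chi_1,\dots,\chi_J$ vanish together with their gradients. The derivative of $h+E_J\chi_{J+1}$ along $(1,\dot p)$ is $h'+o(1)$. This proves the gradient bound unless $t\in[t_*,t_*+1]$.

Now let $\delta>\varrho$. Take $v=(1,\xi)$ with $\xi_j=3\operatorname{sign}(y_j-p_j)$, with one exception. If a room is in its exit phase and its upper face satisfies $u_1<y_1\le p_1$, take $\xi_1=1/2$. At most one room is exiting at any time.

Every argument $a\in(0,1)$ of a factor $\varphi$ in $\chi_i$ satisfies

$$\partial_va\ge1/(4w_i).\tag{4.3}$$

Indeed, $|\dot w_i|\le1/4$. Outside the exception, $y_j$ moves away from the relevant face at speed $3$, while the face has speed at most $1$. In the exception, the only relevant faces in coordinate 1 are the exiting room's upper face, which is at rest, and lower faces attached to $p$, which have speed $1$. In both cases (4.3) follows.

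Since $\zeta$ is nonincreasing, $\partial_v\chi_i\ge0$ for all $i$. Likewise $\partial_vV\ge0$.

Let $i_*$ be the deepest level with a room at time $t$, and put $i_*=0$ for $t<0$. For $i>i_*$, the function $1-\chi_i$ is a single bump. We have $-\varphi'(a)\ge a^{s-1}\varphi(a)$ for $a\ge0$, and $E_{i-1}-E_i\ge w_i^s/2$. Hence

$$(E_{i-1}-E_i)\,\partial_v\chi_i\ge\tfrac18\delta_i^{s-1}(1-\chi_i),\tag{4.4}$$

where $\delta_i=\delta-\varrho$ for $i\le J$ and $\delta_{J+1}=\delta$.

The remaining part of $\partial_v\Phi$ is

$$\Theta=h'+\sum_i(E_{i-1}'-E_i')\chi_i\ge-1-4(J+1).$$

There are three cases.

- If $\delta\le2\varrho$, then $1-\chi_{J+1}\ge1/2$, so (4.4) contributes at least $\varrho/16\ge2+4(J+1)$.
- If $\delta>2\varrho$ and $t\ge0$, then $E_i'=1-h'$ for $i\le i_*$. Thus $\Theta\ge1-4\sum_{i>i_*}(1-\chi_i)$, and (4.4) absorbs the sum.
- If $\delta>2\varrho$ and $t<0$, then $\Theta\ge-1$ and $\partial_vV\ge3$.

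In each case $\partial_v\Phi\ge1$, and $\|v\|\le3\sqrt d$. □

### 4.3 The sample complexity

Let $\omega$ collect the random choices. Independently choose a uniform tuple $(k_1,\dots,k_J)\in\prod_i\{1,\dots,N_i\}$. It *marks* one nested slot at each level. Let $\tau_{J+1}$ be the time at which the marked level-$J$ room is created.

Call a choice *early* if it is a walk increment, $U_k$ or waiting time of a marked slot, or if it belongs to a slot that ends before $\tau_{J+1}$. The tuple alone determines which choices are early. Redraw all other choices to obtain $\Phi'$. Given the tuple and the early choices, $\Phi$ and $\Phi'$ are independent and identically distributed.

Define $\Phi^\circ=\Phi$ for $t\le\tau_{J+1}$. For later $t$, put

$$\Phi^\circ=h+V+E_0-\sum_{i=1}^J(E_{i-1}-E_i)\,\zeta\beta_i[\text{marked level-}i\text{ room}],$$

where each summand is zero after its room is removed. This function depends only on the tuple and the early choices.

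**Lemma 4.3.** *For every $\omega$ and every point $(t,y)$,*

$$\mathbb E\big[(\Phi'-\Phi^\circ)(t,y)^2\mid\omega\big]=\mathcal O\big(T^{-\gamma+3\theta^{J-1}}\big).$$

*Also, $\operatorname{Sol}(\Phi)\cap\operatorname{Sol}(\Phi')=\emptyset$ with probability $1-o(1)$.*

*Proof.* All paths and rooms below are those of $\Phi'$. For $1\le i\le J$, let $\tau_i$ be the time at which the path reaches unit speed in the exit of the marked level-$i$ room. Put $\tau_0=\infty$. Until $\tau_i$, the pipe factor of that exit has no effect, because its bump is supported inside the room.

Thus, for $t\in(\tau_i,\tau_{i-1}]$, only the levels $i'\ge i$ contribute to $\Phi'-\Phi^\circ$. By nesting,

$$|\Phi'-\Phi^\circ|(t,y)\le E_{i-1}(t)\,\mathbf 1\{y\in\Sigma_i(t)\},$$

where $\Sigma_i(t)$ is the union of the supports of the bumps in $\chi_i$, other than the marked room's.

The event $t\in(\tau_i,\tau_{i-1}]$ requires $t$ to lie in the lifetime of the marked level-$(i-1)$ room. Given $\omega$, this fixes $k_1,\dots,k_{i-1}$, and so has probability at most

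$$(N_1\cdots N_{i-1})^{-1}\le(A_{i-1}/T)^\gamma.\tag{4.5}$$

For $i=J+1$, the bound $E_J\le A_{J-1}$ now gives a contribution of at most $T^{-\gamma}A_{J-1}^3$.

Let $i\le J$ and $A=A_{i-1}$, and condition on these values of $k_1,\dots,k_{i-1}$. By (4.5), it suffices to bound the conditional contribution by $\mathcal O(A^{-\gamma}\log T)$.

*During the parent's slots.* Suppose that $t$ lies in slot $k$, and condition on the lag $q=k-k_i\ge0$. We claim that

$$\Pr\{t>\tau_i,\ y\in\Sigma_i(t)\}=\mathcal O\big(A^{-2-\gamma\theta}/(1+q)\big).\tag{4.6}$$

Consider the pipe first, and condition on $W$. In the marked slot after $\tau_i$, the exit delay spreads $p_1$ over an interval of length $r_i$, and the fin point spreads the other coordinates. So $p(t)$ has subprobability density $\mathcal O(r_i^{1-d})$. In a later slot after the travel, $U_k$ gives the same bound, since $\ell_i\ge r_i$. During the travel, $p(t)$ is a convex combination of two independent vectors with this density bound, and one of them has weight at least $1/2$.

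Whenever the pipe factor is used, $p(t)$ lies within $\mathcal O(\ell_i)$ of $z+\ell_iW_k$. Averaging over $W$ therefore gains a factor $\mathcal O(1/(1+q))$. Since $(\bar w_i/r_i)^{d-1}\asymp A^{-2-\gamma\theta}$, the pipe satisfies (4.6).

An unmarked room has $q\ge1$. Its space-time support lies in a translate of a fixed set of volume

$$\mathcal O\big(A_iN_{i+1}\ell_{i+1}^{d-1}+\bar w_ir_i^{d-1}\big)=\mathcal O(A^{m+\gamma\theta}).$$

The translation is given by the waiting time and $z_k$. Its density is

$$\mathcal O\big(1/(qS_i\ell_i^{d-1})\big)=\mathcal O(A^{-m-2-2\gamma\theta}/q).$$

This proves (4.6). Here $E_{i-1}=\mathcal O(A)$, so averaging over $k_i$ gives

$$\mathcal O\big(A^2\cdot A^{-2-\gamma\theta}N_i^{-1}\log T\big)=\mathcal O(A^{-\gamma}\log T).$$

*After the parent's last slot.* By the argument above, the final position in that slot has density $\mathcal O(r_i^{1-d}/(1+N_i-k_i))$. If $i=1$, the path stays there, and the same estimate applies. This also proves the claim about $\operatorname{Sol}(\Phi')$. If $i\ge2$, the estimate still applies during the parent's neck phase while that position has weight at least $1/2$.

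From then until $\tau_{i-1}$, the parent's neck point or fin point has weight at least $1/2$. So $p(t)$ has density $\mathcal O(1/(\bar w_{i-1}\ell_i^{d-2}))$. The set $\Sigma_i(t)$ is a cube about $p(t)$ of side $\mathcal O(E_{i-1}^{1/s})$. By (4.1), the contribution is

$$\mathcal O\left(\frac{\max\{A_{i-1},r_{i-1}\}^{m-1/s}}{\bar w_{i-1}\ell_i^{d-2}}\right)=\mathcal O(A^{-\gamma}).\qquad\square$$

**Theorem 4.1.** *Let $s=2$ and $d\ge9$, or $s=3$ and $d\ge7$. Under Assumptions 2.1 and 2.2,*

$$\mathcal N_{s,d}(\epsilon)\ge\epsilon^{-e(\min\{\underline\gamma,1\})+o(1)}.$$

*Proof.* Let $F(x)=\kappa T^{-1}\Phi(T^{1/s}x)$ and $x_1=0$. Take $f(x,\xi)=\xi$, and let $\mathcal D(x)$ be Gaussian with mean $F(x)$ and variance $\sigma^2$. By Lemma 4.2, a small constant $\kappa>0$ ensures all assumptions.

Choose $T\asymp\epsilon^{-s/(s-1)}$ with $\kappa T^{1/s-1}/(3\sqrt d)>3\epsilon$. By Markov's inequality, a valid algorithm with $Q$ queries finds a point of $\operatorname{Sol}(\Phi)$ with probability at least $2/3$. It observes $\Phi$ with Gaussian noise of standard deviation $\bar\sigma=\sigma T/\kappa$.

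Given $(\Phi,\Phi',\Phi^\circ)$, keep the running sums of $(\Phi-\Phi^\circ)^2$ and $(\Phi'-\Phi^\circ)^2$ over the queried points. Abort just before a query that would make either sum exceed $\bar\sigma^2/900$. Let $P$ and $P'$ be the joint laws of the triple and the stopped transcript when the oracle uses $\Phi$ and $\Phi'$, respectively.

Along every stopped transcript, $\sum(\Phi-\Phi')^2\le4\bar\sigma^2/900$. The chain rule gives $\mathrm{KL}(P\|P')\le2/900$, and Pinsker's inequality gives $\mathrm{TV}(P,P')\le1/30$.

Given $\omega$, the unstopped run on $\Phi$ is independent of the marking and the redrawn choices. By Lemma 4.3 and Markov's inequality, the second sum causes an abort under $P$ with probability at most

$$\eta=\mathcal O\big(QT^{-2-\gamma+3\theta^{J-1}}\big).$$

By symmetry, the same bound holds for the first sum under $P'$. So the probability of an abort is at most $2\eta+1/30$ under either law.

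Under $P$, the run therefore ends in $\operatorname{Sol}(\Phi)$ with probability at least $2/3-2\eta-1/30$. It ends in $\operatorname{Sol}(\Phi')$ with probability at least $2/3-2\eta-2/30$. These two events intersect with probability $o(1)$, so $\eta\ge1/20$ for large $T$. Thus $Q=\Omega(T^{2+\gamma-3\theta^{J-1}})$. Since $J$ is arbitrary and $\gamma$ can approach $\min\{\underline\gamma,1\}$, the theorem follows. □

**Corollary 4.2.** *For $s=2$ and $d\in\{9,10,11\}$, and for $s=3$ and $d\in\{7,8\}$,*

$$\mathcal N_{s,d}(\epsilon)=\epsilon^{-e(\underline\gamma)+o(1)}.$$

*The exponent $6$ is optimal for $s=2$ and $d\ge20$. The exponent $4.5$ is optimal for $s=3$ and $d\ge15$.*

*Proof.* In the five listed cases $n_1(\underline\gamma)\le n_2(\underline\gamma)$, so $\overline\gamma=\underline\gamma$. Apply Corollary 3.2 and Theorem 4.1. The equation for $\underline\gamma$ is

$$\begin{aligned}d\gamma^2+(5d/2+8)\gamma&=d^2/4-16&&(s=2),\\ d\gamma^2+(2d+8)\gamma&=(2d/3-4)(d/3+4)&&(s=3).\end{aligned}$$

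Its positive root exceeds $1$ exactly when $d\ge20$ and $d\ge15$, respectively. There Theorem 4.1 matches the bounds $\mathcal O(d^2\epsilon^{-6})$ and $\mathcal O(d^2\epsilon^{-4.5})$ of [8, 9]. □

## 5 Conclusions

With independent sampling, the optimal accuracy exponent for problem (1.1) depends on the dimension. We improved the known exponents in ten cases and proved that five of the new exponents are optimal. The exponent remains undetermined for $12\le d\le19$ under first-order smoothness and for $9\le d\le14$ under second-order smoothness. The term $n_2$, which separates our two bounds, comes from the quadratic length of the walks in Section 3.2. Our constants grow at least exponentially with $d$, so the results concern asymptotic sample complexity, and we make no claim about practical performance.
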